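# Internal habits: which preferences make the Maximum Principle sufficient?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Utility functions with internal habits are often not concave. The optimality of a path obtained from first order conditions has therefore been checked one model at a time, as Bambi and Gozzi [6] did for the model of Carroll et al. [8, 9]. Among smooth utility functions on the positive orthant that increase in consumption, with any number of goods, we determine those for which this check is never needed. The first order conditions, together with budget exhaustion and a bound on the shadow cost of habits, are sufficient for every price path and every linear, possibly time-dependent, memory if and only if utility is jointly concave after a change of scale. Each good shares one scale with its habit. That scale is affine or, if the habit is never beneficial, may instead be concave with concave risk tolerance. For one good and balanced growth preferences satisfying standard monotonicity and curvature assumptions, the criterion reduces to $u_{ch}\ge 0$. In that case it is necessary already for exponential habits with any fixed speed, as long as prices may vary over time.

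**JEL Classification:** C61, D91, E21, O40

**Keywords** Habit Formation; Sufficient Conditions of Optimality; Hidden Concavity; Risk Tolerance; Balanced Growth.

## 1 Introduction

Carroll et al. [8, 9] explained how growth can raise saving by means of an $AK$ model with the utility function

$$u(c,h)=\frac{(c/h^{\gamma})^{1-\sigma}}{1-\sigma}, \tag{1}$$

where the habit $h$ is an average of the agent's own past consumption. This specification goes back to Abel [1]. It is not jointly concave at the parameter values in common use (see Alonso-Carrera et al. [3]), and the sufficiency theorems of Mangasarian and Arrow [16, 19] do not apply to it. Bambi and Gozzi [6] therefore asked whether the solution of the first order conditions is optimal, and whether it is the only optimum. They answered both questions positively for the $AK$ model, using Dynamic Programming.

Other results also concern particular models. Hiraguchi [13, 14] studies existence, uniqueness and convergence in discrete time growth models. Aleandri et al. [2] treat a stochastic version of [6]. Angoshtari et al. [4] solve a Black–Scholes problem with utility $U(c/h)$. Kamma and Pelsser [15] obtain a duality theorem when the habit is a geometric average. For a model with two goods, Bambi et al. [5] leave sufficiency open.

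A user of habit models needs an answer that survives a change in taxes, interest rates or the way habits are formed. We therefore ask: *for which preferences can the first order conditions be trusted in every environment?*

Theorem 1 gives the answer for every $C^2$ utility function on the positive orthant that increases in consumption. The environment consists of a price path and a linear memory, and both may depend on time, as the data in Mangasarian's theorem may. The first order conditions, in the form given in Section 2, are always sufficient if and only if Mangasarian's condition holds after each good and its habit are re-measured on a common scale from an explicit class. If the criterion fails, some environment has a solution of the first order conditions that is not even a local maximum. With one good, harmful habits, strict concavity in consumption and Inada conditions, some environment also has two optimal plans. For such preferences the two questions of [6] are thus governed by the same condition.

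Theorem 2 concerns one good and the balanced growth preferences described by assumption (G) below. Here the criterion becomes

$$u_{ch}\ge 0,$$

that is, a higher habit must not lower the marginal utility of consumption. Necessity needs no unusual memory in this case. If $u_{ch}<0$ somewhere, a suitable path of consumption prices produces a non-optimal candidate under the habit equation of [6], whatever its constants are. For (1) with $0<\gamma\le1$, the dividing line is exactly $\sigma=1$.

Several ingredients are classical. Concavity after a change of variables is studied by Ben-Tal [7]. Passing to logarithms underlies geometric programming [10] and is used for habits in [15]. Our Lemma 1 is a form of the criterion of Hardy, Littlewood and Pólya [12, Theorem 106] for the convexity of a mean. Toda [20] uses that criterion in a necessity theorem on a different question, the concavity of consumption functions. For a single program, sufficiency of the Kuhn–Tucker conditions is equivalent to a form of invexity (Hanson [11], Martin [17]), but this is a property of the whole program and gives no test on $u$. The main contribution here is necessity: the failure of a pointwise test on $u$ always produces a counterexample. Its proof borrows the idea of a storage function from Willems [21].

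Section 2 describes the problem, Section 3 states the results and Section 4 concludes. Appendix A proves sufficiency and the corollaries, Appendix B proves necessity, and Appendix C treats balanced growth preferences.

## 2 The Optimal Control Problem

There are $d\ge1$ goods. Throughout the paper $u\in C^2(\mathbb R^{2d}_{++})$ and $u_{c_i}>0$ for every $i$. The constants $\theta>0$, $B\in\mathbb R$, $k_0>0$ and $h_0\in\mathbb R^d_{++}$ are fixed. The problem is

$$\max_c\int_0^\infty e^{-\theta t}u(c(t),h(t))\,dt$$

subject to

$$\dot k=Bk-q(t)\cdot c,\qquad k(0)=k_0,\qquad k>0, \tag{2}$$

$$h_i(t)=h_{0,i}+\int_0^tK_i(t,s)\,\big(c_i(s)-h_{0,i}\big)\,ds. \tag{3}$$

Call a measurable function *regular* if, on each bounded interval, its components lie between two positive constants. An *economy* is a pair $(q,K)$ with the following properties.

- The price path $q$ is regular. It may reflect consumption taxes or variable interest rates.
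- Each memory kernel $K_i\ge0$ is measurable and bounded on bounded sets, and $\sup_{t\le T}\int_0^tK_i(t,s)\,ds<1$ for every $T$.

Each habit is thus a weighted average of past consumption and the inherited habit. *Exponential memory of speed $\rho>0$* is the case $K(t,s)=\rho e^{-\rho(t-s)}$, that is, $\dot h=\rho(c-h)$. The model of [6] has $d=1$, exponential memory, $q\equiv1$ and the utility (1).

A *plan* is a locally integrable $c:[0,\infty)\to\mathbb R^d_{++}$ whose utility flow is locally integrable. Plans that agree almost everywhere are identified. The habit of every plan is regular. A plan is *admissible* if (2) holds, which means $\int_0^\infty e^{-Bt}q\cdot c\,dt\le k_0$. An admissible plan $c^*$ is *optimal* if

$$\limsup_{T\to\infty}\int_0^Te^{-\theta t}\big[u(c,h)-u(c^*,h^*)\big]dt\le0$$

for every admissible $c$. When lifetime utilities converge, this is the usual notion. The plan is *locally optimal* if the inequality holds for all admissible $c$ with $\|c-c^*\|_\infty$ small enough.

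Given a plan $c^*$, we mark with a star the quantities evaluated along it. The shadow cost of the habit created at time $t$ is

$$\mu_i(t):=-\int_t^\infty K_i(s,t)\,e^{-\theta s}u^*_{h_i}(s)\,ds .$$

**Definition 1** A *candidate* is a regular plan $c^*$ for which there are constants $\psi,C>0$ such that, with $p(t):=\psi e^{-Bt}q(t)$, for all $i$ and almost all $t$,

$$e^{-\theta t}u^*_{c_i}(t)=p_i(t)+\mu_i(t), \tag{4}$$

$$\int_0^\infty e^{-Bt}q\cdot c^*\,dt=k_0,\qquad \int_t^\infty K_i(s,t)\,e^{-\theta s}|u^*_{h_i}(s)|\,ds\le C\,p_i(t). \tag{5}$$

Condition (4) is the first order condition of the Maximum Principle, with the costate equations solved forward. The two conditions in (5) serve as transversality conditions for capital and for habits. In the model of [6], the second says that the ratio of the two costates stays bounded, as it does whenever it converges to a balanced growth value.

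## 3 Hidden Concavity

**Definition 2** A *scale* is a function $\varphi\in C^2(0,\infty)$ with $\varphi'>0$ which either is affine, or has $\varphi''<0$ and a concave risk tolerance $-\varphi'/\varphi''$.

The logarithm and the CRRA and CARA functions are scales. Our criterion is the following.

> **(H)** There are scales $\varphi_1,\dots,\varphi_d$ such that $u$ is a concave function of the $2d$ variables $\varphi_i(c_i),\varphi_i(h_i)$, and $\varphi_i$ is affine whenever $u_{h_i}$ is positive somewhere.

Write $a_i=-\varphi_i''/\varphi_i'$, and let $D^2u[\xi,\zeta]$ be the second derivative of $u$ in the direction $(\xi,\zeta)$. By the chain rule, the concavity in (H) is equivalent to

$$D^2u(c,h)[\xi,\zeta]+\sum_{i}\Big(u_{c_i}a_i(c_i)\,\xi_i^2+u_{h_i}a_i(h_i)\,\zeta_i^2\Big)\le0\qquad\text{for all }c,h,\xi,\zeta. \tag{6}$$

Mangasarian's condition is the case $a_i\equiv0$. We prove that (H) is the exact criterion in three steps.

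- (I) We show that a change of scale interacts with averaging through a Jensen inequality. This gives sufficiency (Appendix A).
- (II) We show that local optimality of all candidates forces a second order inequality in every model with finitely many dates (Appendix B.1).
- (III) We view the dates of such models as activities in a linear program. The dual prices of this program give the functions $a_i$ (Appendix B.2).

**Theorem 1** *Let $u\in C^2(\mathbb R^{2d}_{++})$ with $u_{c_i}>0$ for all $i$.*

*(i) If (H) holds, then in every economy every candidate is optimal. If in addition $D^2_{cc}u$ is negative definite, a candidate is the only optimal plan.*

*(ii) If (H) fails, some economy has a candidate that is not locally optimal.*

*(iii) Suppose that $d=1$, $u_{cc}<0$, $u_h\le0$, $u_c(0^+,h)=\infty$ and $u_c(\infty,h)=0$. If (H) fails, some economy has two distinct optimal plans, both of which are candidates.*

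In particular, with one good and a stock $h$ that is beneficial somewhere, as under durability, Mangasarian's condition cannot be weakened at all.

We next consider preferences compatible with balanced growth.

> **(G)** We have $d=1$, $u_{cc}<0$ and $u_c(\infty,1)=0$. The derivatives $u_c,u_h$ are homogeneous of degree $-S$ for some $S>0$. Moreover $0\le-hu_h\le cu_c$.

The last inequalities say that habits are never beneficial, and that raising consumption and habit in the same proportion does not lower utility.

**Theorem 2** *Assume (G) and fix any $\rho>0$. The following are equivalent.*

*(a) $u_{ch}\ge0$ everywhere.*

*(b) In every economy, every candidate is the unique optimal plan.*

*(c) In every economy with exponential memory of speed $\rho$, every candidate is locally optimal.*

For $\sigma>0$ and $0<\gamma\le1$ the utility (1), read as a logarithm when $\sigma=1$, satisfies (G) with $S=\gamma+\sigma(1-\gamma)$. Since $u_{ch}=\gamma(\sigma-1)u_c/h$, the three statements hold exactly when $\sigma\ge1$. For $\sigma<1$, Theorem 1(iii) also gives an economy, with time-dependent memory, that has two optimal plans.

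Bambi and Gozzi remark that their conclusion extends to $\sigma<1$. There is no conflict, because their price $q$ is constant. The next result shows that a counterexample with exponential memory must involve a fast rise in prices.

**Proposition 1** *Assume (G) and exponential memory of speed $\rho$. If $e^{-(B+\rho)t}q(t)$ is nonincreasing, every candidate is the unique optimal plan, whatever the sign of $u_{ch}$.*

Condition (H) can also be solved explicitly for non-homogeneous preferences and for several goods.

**Corollary 1** *Let $u=U(c_1/h_1^{\gamma_1},\dots,c_d/h_d^{\gamma_d})$, where $0<\gamma_i<1$ and $U$ is $C^2$ with positive partial derivatives. Then (H) holds if and only if $U(e^{z_1},\dots,e^{z_d})$ is concave in $z$. In particular:*

- *For $d=1$, (H) holds if and only if the relative risk aversion of $U$ is everywhere at least one.*
- *Let $d\ge2$, and let $U$ be a CRRA function, with coefficient $\sigma$, of a CES aggregate with elasticity of substitution $\omega$. Then (H) holds if and only if $\sigma\ge1$ and $\omega\le1$.*

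The second case is an internal version of the relative deep habits of Ravn et al. [18]. When $\omega>1$, no degree of risk aversion makes the first order conditions sufficient in all economies.

**Corollary 2** *Let $u=f(c)-\beta f(h)$ with $\beta>0$, $f'>0$ and $f''<0$. Then (H) holds if and only if $-f'/f''$ is concave. In that case $f$ is the only scale that works, up to affine transformations.*

Every non-affine scale in Definition 2 is therefore needed.

Finally, the positive result carries over to uncertainty and to constraints. A *finite model* has dates $j=1,\dots,N$, weights $w_j>0$, and nonnegative strictly lower triangular matrices $P^1,\dots,P^d$ with row sums at most one. Its lifetime utility is

$$F(c)=\sum_jw_j\,u(c_j,h_j),\qquad h_{j,i}=h_{0,i}+\sum_lP^i_{jl}\,(c_{l,i}-h_{0,i}).$$

Expected utility on a finite event tree has this form, with one date for each node.

**Corollary 3** *Assume (H). In every finite model, if $\nabla F(c^*)\ge0$, then $F(c)\le F(c^*)+\nabla F(c^*)\cdot(c-c^*)$ for all positive $c$. Hence $c^*$ is a global maximum on any feasible set that contains it and on which the first order condition $\nabla F(c^*)\cdot(c-c^*)\le0$ holds.*

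## 4 Concluding Remarks

For smooth preferences on the positive orthant and linear habits, first order conditions are sufficient in all economies only if the utility function is concave in suitable units. This can be tested on $u$ alone through (6). Under (G) the test is the sign of one cross derivative.

The results have limits. They verify a candidate but do not prove that one exists. A utility function that fails the test may behave well in a particular economy, as Proposition 1 shows. The economies constructed for Theorem 1(ii) and (iii) have time-dependent memory. For exponential memory we have proved necessity only under (G), and we have produced non-optimal candidates rather than multiple optima.

## A Appendix A: Sufficiency

### A.1 Properties of scales

Let $Z:=(0,\infty)\times\mathbb R$. For $\varphi\in C^2$ with $\varphi'>0$, put $a=-\varphi''/\varphi'$ and

$$\Phi(x,\xi):=a(x)\,\xi^2,\qquad E(x,y):=\frac{\varphi(y)-\varphi(x)}{\varphi'(x)} .$$

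**Lemma 1** *The function $\varphi$ is a scale if and only if $\Phi$ is convex on $Z$. In that case $E$ is jointly concave and $E(x,y)\le y-x$. This inequality is strict if $x\ne y$ and $\varphi$ is not affine.*

**Proof.** The function $\xi^2/\tau$ is jointly convex and nonincreasing in $\tau>0$. Hence $\Phi$ is convex for every scale.

Conversely, let $\Phi$ be convex, so that $a\ge0$. Suppose $a(x_0)=0$. Every $(x,\xi)\in Z$ can be written as $s(x_0,\xi/s)+(1-s)(x',0)$ with $s>0$ small and $x'>0$. Then $\Phi(x,\xi)\le0$, so $a\equiv0$. If instead $a>0$ everywhere, then $1/a(x)=\max_\xi\,[2\xi-\Phi(x,\xi)]$ is concave.

To prove that $E$ is concave, take two pairs $(x_j,y_j)$ and set
$$g_j(s)=\varphi^{-1}\big((1-s)\varphi(x_j)+s\varphi(y_j)\big),\qquad 0\le s\le 1.$$
Then $g_j'(0)=E(x_j,y_j)$ and $g_j''=\Phi(g_j,g_j')$. A convex combination $g$ of $g_1$ and $g_2$ satisfies $g''\ge\Phi(g,g')$. Therefore
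$$(\varphi\circ g)''=\varphi'(g)\,[g''-\Phi(g,g')]\ge0 .$$
It follows that $E(g(0),g(1))\ge g'(0)$, which is the concavity of $E$. The remaining claims follow from the concavity of $\varphi$, which is strict unless $\varphi$ is affine. ∎

### A.2 Proof of Theorem 1(i) and Corollary 3

Let $c^*$ be a candidate and let $c$ be admissible. Let $E_i$ be the function associated with $\varphi_i$, and put $\eta_i(t)=E_i(c_i^*(t),c_i(t))$. The tangent inequality for the concave function in (H) reads

$$u(c,h)-u^*=\sum_i\Big(u^*_{c_i}\eta_i+u^*_{h_i}E_i(h_i^*,h_i)\Big)-\Theta(t),\qquad\Theta(t)\ge0. \tag{7}$$

The terms $u^*_{h_i}E_i(h_i^*,h_i)$ are locally bounded, the $u^*_{c_i}$ are regular, and $\eta_i\le c_i-c_i^*$. So (7) shows that each $\eta_i$ is locally integrable.

By (3), the pair $(h_i^*(t),h_i(t))$ is an average of the pairs $(c_i^*(s),c_i(s))$ and of $(h_{0,i},h_{0,i})$, at which $E_i$ vanishes. Lemma 1 and Jensen's inequality give
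$$E_i(h_i^*(t),h_i(t))\ge\int_0^tK_i(t,s)\,\eta_i(s)\,ds .$$
If $\varphi_i$ is affine, this is an equality. Otherwise $u_{h_i}\le0$. In both cases

$$u^*_{h_i}E_i(h_i^*,h_i)\le u^*_{h_i}\int_0^tK_i(t,s)\,\eta_i(s)\,ds. \tag{8}$$

For $t\le T$ let $\mu_i^T(t):=-\int_T^\infty K_i(s,t)e^{-\theta s}u^*_{h_i}(s)\,ds$. Combining (7), (8), Fubini's theorem and (4), we obtain

$$\int_0^Te^{-\theta t}\big[u(c,h)-u^*+\Theta\big]dt\le\sum_i\int_0^T(p_i+\mu_i^T)\,\eta_i\,dt .$$

We have $\mu_i^T\eta_i\le\mu_i^T(c_i-c_i^*)$, because either $\mu_i^T\ge0$ or $\eta_i=c_i-c_i^*$. By (5), $|\mu_i^T|\le Cp_i$ and $\mu_i^T\to0$ almost everywhere. Since $p_i(c_i+c_i^*)$ is integrable, dominated convergence gives

$$\int_0^T\mu_i^T\,(c_i-c_i^*)\,dt\to0. \tag{9}$$

Therefore

$$\limsup_{T\to\infty}\int_0^Te^{-\theta t}[u(c,h)-u^*]\,dt\le\int_0^\infty p\cdot(c-c^*)\,dt-\int_0^\infty\Big(p\cdot(c-c^*-\eta)+e^{-\theta t}\Theta\Big)dt .$$

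The first integral on the right is nonpositive by (5), and the second has a nonnegative integrand. Hence $c^*$ is optimal.

Suppose that $c$ is optimal too. Then the left side is nonnegative, so the second integrand vanishes almost everywhere. By Lemma 1, $c_i=c_i^*$ for each good with a non-affine scale, and hence $h_i=h_i^*$ for those goods.

Let $J$ be the set of the remaining goods, and put $\xi=c_J-c_J^*$ and $\zeta=h_J-h_J^*$. The function $u$ is concave in $(c_J,h_J)$. Since $\Theta=0$, it is affine on the segment joining $(c^*,h^*)$ to $(c,h)$. So $(\xi,\zeta)$ lies in the kernel of its negative semidefinite Hessian in these variables at $(c^*,h^*)$. In particular
$$u^*_{c_Jc_J}\,\xi+u^*_{c_Jh_J}\,\zeta=0 .$$
If $D^2_{cc}u$ is negative definite, regularity gives $|\xi(t)|\le C_T\int_0^t|\xi(s)|\,ds$ on each interval $[0,T]$. Gronwall's lemma yields $\xi=0$. This proves Theorem 1(i).

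In a finite model, (7) and (8) hold with sums in place of integrals. They give $F(c)-F(c^*)\le\nabla F(c^*)\cdot\eta$. Since $\eta\le c-c^*$, Corollary 3 follows. ∎

### A.3 Proof of Corollaries 1 and 2

Let $W(z)=U(e^{z_1},\dots,e^{z_d})$. If $W$ is concave, (H) holds with $\varphi_i=\log$.

Conversely, assume (6). Put $A_i(x)=xa_i(x)$, $\xi_i=c_ix_i$ and $\zeta_i=h_iy_i$. Then (6) becomes

$$D^2W\big[(x_i-\gamma_iy_i)_i\big]+\sum_iW_i\Big((A_i(c_i)-1)x_i^2-\gamma_i(A_i(h_i)-1)y_i^2\Big)\le0 .$$

Take $h_i=c_i$, $x_i=\gamma_i$, $y_i=1$, and all other components of $x,y$ equal to zero. This gives $(A_i-1)(\gamma_i^2-\gamma_i)\le0$, so $A_i\ge1$. Taking $y=0$ now shows that $W$ is concave.

For $d=1$, concavity of $W$ means $-sU''(s)/U'(s)\ge1$. In the CES case, $W=e^{(1-\sigma)g}/(1-\sigma)$, or $W=g$ if $\sigma=1$, where $g(z)$ is the logarithm of the aggregate. The function $g$ is concave when $\omega\le1$, so the stated conditions are sufficient. Concavity of $W$ along the diagonal requires $\sigma\ge1$. If $\omega>1$, then $D^2g$ is positive in every nonzero direction orthogonal to $\nabla g$, and so is $D^2W$.

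For Corollary 2, inequality (6) says that $a\le-f''/f'$ from the terms in $\xi$, and that $a\ge-f''/f'$ from the terms in $\zeta$. ∎

## B Appendix B: Necessity

In this appendix all finite models have row sums strictly below one. Consider the following property of $u$.

> **(L)** In every finite model, $D^2F(c)$ is negative semidefinite whenever all components of $\nabla F(c)$ are positive.

### B.1 From finite models to economies

Take a finite model and a point $c^*$ at which $\pi:=\nabla F(c^*)$ has positive components. For small $\varepsilon>0$, choose consecutive bounded intervals $I_1,\dots,I_N$, starting at $0$, with $\int_{I_j}e^{-\theta t}dt=\varepsilon w_j$. Set

$$K_i(t,s)=\frac{P^i_{jl}\,e^{-\theta s}}{\varepsilon w_l}\quad(t\in I_j,\ s\in I_l),\qquad p_i(t)=\frac{e^{-\theta t}\,\pi_{j,i}}{w_j}\quad(t\in I_j).$$

For $t$ beyond $I_N$, set $K_i(t,\cdot)=0$ and $p_i(t)=e^{-\theta t}u_{c_i}(h_0,h_0)$.

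Identify a point $c$ of the finite model with the step plan equal to $c_j$ on $I_j$ and to $h_0$ afterwards. Up to additive constants, this plan has lifetime utility $\varepsilon F(c)$ and cost $\int p\cdot c\,dt=\varepsilon\,\pi\cdot c$. Put $q=e^{Bt}p/\psi$, with $\psi$ chosen so that $c^*$ exhausts the budget.

On $I_j$, condition (4) is the identity $\pi_{j,i}=\partial F/\partial c_{j,i}$. Afterwards it holds by the choice of $p$. The bound in (5) is immediate. So $c^*$ is a candidate of the economy $(q,K)$.

We shall also use the *double* of a finite model. It consists of two consecutive copies with no memory between them, and its lifetime utility is $F(c)+F(c')$.

Suppose (L) fails, so that $D^2F(c)[\xi]>0$ at a point $c$ with positive gradient. Embed the double at $(c,c)$. For small $s\ne0$, the plan $(c+s\xi,c-s\xi)$ has the same cost and higher utility. The candidate $(c,c)$ is therefore not locally optimal. Theorem 1(ii) now follows from the next proposition.

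### B.2 Construction of the scales

**Proposition 2** *Property (L) implies (H).*

**Proof.** Let $\mathcal M$ be the convex set of finitely supported nonnegative measures on $Z$ with total mass less than one. For $\nu\in\mathcal M$ put

$$b_i(\nu):=(h_{0,i},0)+\int\big[z-(h_{0,i},0)\big]\,d\nu(z).$$

The map $b_i$ is affine and sends $\mathcal M$ onto $Z$.

A *cell* $\alpha$ consists, for each good $i$, of a point $z_i=(c_i,\xi_i)\in Z$ and a measure $\nu_i\in\mathcal M$. It describes one date: $z_i$ is consumption together with its variation, and $\nu_i$ is what is remembered. Put $(h_i,\zeta_i)=b_i(\nu_i)$ and define

$$Q(\alpha):=D^2u(c,h)[\xi,\zeta],\qquad\Delta_i(\alpha):=u_{c_i}(c,h)\,\delta_{z_i}+u_{h_i}(c,h)\,\nu_i .$$

Thus $\Delta(\alpha)$ belongs to the vector space $V$ of $d$-tuples of finitely supported signed measures on $Z$. Call a cell *free* if all its $\nu_i$ vanish.

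*Step 1. For finitely many cells and weights $w_\alpha>0$,*

$$\sum_\alpha w_\alpha\Delta(\alpha)\ge0\quad\Longrightarrow\quad\sum_\alpha w_\alpha Q(\alpha)\le0. \tag{10}$$

Write $\bar\Delta=\sum_\alpha w_\alpha\Delta(\alpha)$ and
$$G_i(z):=\sum_{\alpha:\ z_{\alpha,i}=z}w_\alpha\,u_{c_i}(\alpha).$$
We may assume that $G_i(z)>0$ and $\bar\Delta_i(\{z\})>0$ whenever $z$ is one of the points $z_{\alpha,i}$ or an atom of some $\nu_{\alpha,i}$. Indeed, this is achieved by adding finitely many free cells, whose weights are sent to zero at the end.

For two cells $\alpha,\beta$ define

$$P^i_{\alpha\beta}:=\nu_{\alpha,i}(\{z_{\beta,i}\})\,\frac{w_\beta\,u_{c_i}(\beta)}{G_i(z_{\beta,i})}.$$

Then $\sum_\beta P^i_{\alpha\beta}\,\delta_{z_{\beta,i}}=\nu_{\alpha,i}$, and

$$w_\beta u_{c_i}(\beta)+\sum_\alpha w_\alpha u_{h_i}(\alpha)P^i_{\alpha\beta}=\frac{w_\beta\,u_{c_i}(\beta)}{G_i(z_{\beta,i})}\,\bar\Delta_i(\{z_{\beta,i}\})>0. \tag{11}$$

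Build a finite model with dates $(l,\alpha)$, $l=0,\dots,L$, ordered first by $l$. The dates $(0,\alpha)$ have no memory and a common weight $W$. For $l\ge1$, date $(l,\alpha)$ has weight $w_\alpha$ and gives memory weight $P^i_{\alpha\beta}$ to date $(l-1,\beta)$. Assign consumption $c_\alpha$ and variation $\xi_\alpha$ to every date $(l,\alpha)$. For $l\ge1$, its habit is then $h_\alpha$, with variation $\zeta_\alpha$.

The gradient of $F$ is positive at layers $1,\dots,L-1$ by (11), and at layer $L$ because $u_{c_i}>0$. It is positive at layer $0$ for a large $W$ that does not depend on $L$. By (L),
$$0\ge D^2F[\xi]=L\sum_\alpha w_\alpha Q(\alpha)+\text{a constant independent of }L .$$
Letting $L\to\infty$ proves (10).

*Step 2. Dual prices.* For $v\in V$ let

$$\Lambda(v):=\inf\Big\{-\sum_\alpha w_\alpha Q(\alpha)\ :\ \sum_\alpha w_\alpha\Delta(\alpha)\ge v\Big\},$$

where the sums are finite, possibly empty, with positive weights. Free cells show that $\Lambda<\infty$. Adding a family feasible for $v$ to a fixed family feasible for $-v$, and using (10), shows that $\Lambda>-\infty$. The function $\Lambda$ is subadditive and positively homogeneous.

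By the Hahn–Banach theorem there is a linear functional $\ell\le\Lambda$ on $V$. Let $\Phi_i(z)$ be the value of $\ell$ at the unit mass at $z$ in component $i$. Since $\Lambda(v)\le0$ for $v\le0$, we have $\Phi_i\ge0$. Since $\Lambda(\Delta(\alpha))\le-Q(\alpha)$, every cell satisfies

$$D^2u[\xi,\zeta]+\sum_i\Big(u_{c_i}\,\Phi_i(c_i,\xi_i)+u_{h_i}\int\Phi_i\,d\nu_i\Big)\le0. \tag{12}$$

Applying (12) to free cells in which only $\xi_i$ may be nonzero gives $0\le\Phi_i(x,\xi)\le C_i(x)\,\xi^2$ for some finite $C_i(x)$.

*Step 3. The $\Phi_i$ can be taken quadratic in $\xi$.* Let $\mathrm{Lim}$ be a Banach mean, that is, a positive, normalized, translation invariant linear functional on the bounded functions of $s\in\mathbb R$. Put

$$\tilde a_i(x):=\mathrm{Lim}\ \tfrac12e^{-2s}\big[\Phi_i(x,e^s)+\Phi_i(x,-e^s)\big]\ge0 .$$

In a given cell, multiply by $\pm e^s$ the second coordinates of all the $z_i$ and of all atoms of the $\nu_i$. Write (12) for these cells, divide by $e^{2s}$, average over the two signs and apply $\mathrm{Lim}$. By translation invariance, the result is (12) with $\tilde a_i(x)\xi^2$ in place of $\Phi_i(x,\xi)$. From now on $\Phi_i(x,\xi)=\tilde a_i(x)\xi^2$.

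*Step 4. Goods whose habit is somewhere beneficial.* Suppose $u_{h_i}(c,h)>0$ at some point, and let $x>0$. For small $s>0$ there is $x'>0$ such that
$$\nu_i=\tfrac s2\,\delta_{(x,y)}+\tfrac s2\,\delta_{(x,-y)}+(1-2s)\,\delta_{(x',0)}$$
satisfies $b_i(\nu_i)=(h_i,0)$ for every $y$. Complete $\nu_i$ to a cell at $(c,h)$ whose other data do not depend on $y$. Letting $y\to\infty$ in (12) gives $\tilde a_i(x)=0$. Thus $\Phi_i\equiv0$ for such a good.

*Step 5. Convexification.* For every good define

$$\hat\Phi_i(z):=\inf\Big\{\int\Phi_i\,d\nu\ :\ \nu\in\mathcal M,\ b_i(\nu)=z\Big\}.$$

This function is finite, nonnegative and convex on $Z$, hence continuous. Rescaling second coordinates shows that $\hat\Phi_i(x,\xi)=a_i(x)\xi^2$ for a continuous $a_i$. Taking $\nu=s\delta_z$ and letting $s\uparrow1$ gives $\hat\Phi_i\le\Phi_i$.

Fix $c,h,\xi,\zeta$, and take the supremum in (12) over all $\nu_i$ with $b_i(\nu_i)=(h_i,\zeta_i)$. For each $i$, either $u_{h_i}\le0$ or $\Phi_i\equiv0$. So the last term becomes $u_{h_i}\hat\Phi_i(h_i,\zeta_i)$. Since $u_{c_i}\hat\Phi_i\le u_{c_i}\Phi_i$, inequality (6) follows.

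Define $\varphi_i$ by $\varphi_i'(x)=\exp(-\int_1^xa_i)$. It is a scale by Lemma 1, and it is affine for the goods of Step 4. This is (H). ∎

### B.3 Proof of Theorem 1(iii)

Fix $N$ and $P$, and write $F_w$ for lifetime utility with weights $w$.

*Step 1. The function $F_w(c)-\pi\cdot c$ attains its maximum on $\mathbb R^N_{++}$. Its maximizers stay in a compact subset of $\mathbb R^N_{++}$ when $(w,\pi)$ varies in a compact subset of $\mathbb R^{2N}_{++}$.*

All habits are at least some $\underline h>0$. Hence $u(c_j,h_j)\le u(c_j,\underline h)\le C_\epsilon+\epsilon c_j$ for every $\epsilon>0$. So for $0<\delta\le1$ a maximizer over $[\delta,\infty)^N$ exists. Comparison with $(1,\dots,1)$ bounds it above, uniformly in $\delta,w,\pi$. Its habits therefore lie in a fixed compact interval.

The first order condition at such a maximizer gives

$$w_j\,u_c(c_j,h_j)\le\pi_j+\sum_{l>j}P_{lj}\,w_l\,|u_h(c_l,h_l)| .$$

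As $c\downarrow0$, $u_c(c,h)$ increases to infinity, uniformly on compact sets of $h$ by Dini's theorem. Backward induction from $j=N$ then bounds every $c_j$ below, uniformly in $\delta,w,\pi$. Letting $\delta\downarrow0$ proves the claim.

*Step 2. If the maximizer $c(w,\pi)$ is unique for all $(w,\pi)$, then $D^2F_w(c)$ is negative semidefinite on*
$$\Omega:=\{(w,c)\in\mathbb R^{2N}_{++}:\ \nabla F_w(c)\in\mathbb R^N_{++}\}.$$

The set $\Omega$ is open. Its section at each $c$ is convex, because $\nabla F_w$ is linear in $w$. The section is also nonempty: choose $w_N,w_{N-1},\dots$ successively large enough. Hence $\Omega$ is connected.

By Step 1 and uniqueness, the map $(w,\pi)\mapsto(w,c(w,\pi))$ is continuous. It is injective with values in $\Omega$, since $\pi=\nabla F_w(c(w,\pi))$. By Brouwer's invariance of domain, its image is open. That image is the set of $(w,c)\in\Omega$ with
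$$F_w(c')\le F_w(c)+\nabla F_w(c)\cdot(c'-c)\quad\text{for all }c',$$
which is closed in $\Omega$. So it is all of $\Omega$, and the claim follows.

*Step 3. Two optimal plans.* If (H) fails, so does (L). By Step 2, some function $F(c)-\pi\cdot c$ has two maximizers $c^1\ne c^2$. Embed the double of this model at $(c^1,c^2)$, as in B.1. The points $(c^1,c^2)$ and $(c^2,c^1)$ have the same gradient and the same cost. They are therefore candidates of the same economy.

Take any admissible plan, and replace it on each $I_j$ by its mean with respect to $e^{-\theta t}dt$. This changes neither habits nor costs, and it does not lower utility because $u_{cc}<0$. After the last interval, $c=h_0$ maximizes $e^{-\theta t}u(c,h_0)-p(t)c$.

Hence both candidates maximize $\int_0^T(e^{-\theta t}u-pc)\,dt$ for all large $T$. Since they exhaust the budget, both are optimal. ∎

## C Appendix C: Balanced Growth Preferences

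Assume (G). Euler's identities are

$$cu_{cc}+hu_{ch}=-Su_c,\qquad cu_{ch}+hu_{hh}=-Su_h. \tag{13}$$

### C.1 Proof of Theorem 2: sufficiency

Take the scale with $\varphi'(x)=x^{-S}$, so that $a(x)=S/x$. By (13), the left side of (6) equals

$$-\,c\,h\,u_{ch}\Big(\frac\xi c-\frac\zeta h\Big)^2 .$$

Thus (a) implies (H), and (b) follows from Theorem 1(i). Clearly (b) implies (c).

### C.2 Proof of Theorem 2: necessity

Suppose $u_{ch}(r_1,1)<0$. We construct a candidate that is not locally optimal.

Changing the unit of time, we may take $\rho=1$. It is enough to find a regular plan such that $p:=e^{-\theta t}u_c-\mu$ is regular, $\mu/p$ is bounded and $\int pc\,dt<\infty$, and which can be improved at no cost by arbitrarily small changes. Indeed, $q=e^{Bt}p/\psi$ with a suitable $\psi$ then makes the plan a candidate. By time translation and homogeneity, the plan may start at any time $-L$ and from any habit.

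Write $r=c/h$ and

$$n(r)=u_c(r,1),\qquad m(r)=-u_h(r,1),\qquad\kappa(r)=\theta+1+S(r-1).$$

Then
$$n'<0,\qquad 0\le m\le rn,\qquad m'=Sn+rn',\qquad u_{hh}=h^{-S-1}(Sm+rm').$$
Our hypothesis is $m'(r_1)>0$, which forces $m(r_1)>0$ because $m\ge0$. The normalized costate $v=e^{\theta t}h^S\mu$ satisfies

$$\dot v=\kappa(r)\,v-m(r),\qquad p=e^{-\theta t}h^{-S}\big(n(r)-v\big). \tag{14}$$

When $S<1$ we need two more facts. Integrating $(rn-m)'=(1-S)n$ gives $rn-m\ge(1-S)\int_0^rn\ge(1-S)\,rn$. In particular $n$ is integrable near zero, and

$$m\le S\,rn,\qquad m(0^+)=0\qquad(S<1). \tag{15}$$

The plan has three phases, which we build backward in time.

*Step 1. The final phase.* We claim that for every $\epsilon>0$ there is $\bar r$ with

$$\kappa(\bar r)>\bar r,\qquad\bar v:=\frac{m(\bar r)}{\kappa(\bar r)}<\epsilon,\qquad\bar R:=\frac{Sm(\bar r)+\bar rm'(\bar r)}{\kappa(\bar r)+\bar r}>-\epsilon .$$

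If $S\ge1$, take $\bar r$ large. Then $\kappa(\bar r)\ge\theta+\bar r$ and $\bar v\le n(\bar r)\to0$. Since $m\ge0$, we have $m'>-\epsilon$ at arbitrarily large points.

If $S<1$, take $\bar r$ small. Again $\kappa(\bar r)\ge\theta+\bar r$. By (15), $\bar v\to0$, and $m'\ge0$ at points arbitrarily close to zero. This proves the claim.

If the ratio $\bar r$ is kept forever, then $v=\bar v<n(\bar r)$. So $p>0$ and $\mu/p$ is constant. Moreover $e^{-\theta t}h^{1-S}$ decays at the rate $\kappa(\bar r)-\bar r>0$, so the cost is finite.

*Step 2. The middle phase.* Let $h(0)=1$. Use the ratio $r_1$ on $[0,\delta)$ and $\bar r$ afterwards. With the subscript $1$ denoting values at $r_1$,

$$M(\delta):=\mu(0)=m_1\int_0^\delta e^{-\kappa_1t}dt+e^{-\kappa_1\delta}\,\bar v,$$

$$R(\delta):=\int_0^\infty e^{-(\theta+2)t}u_{hh}\,dt=(Sm_1+r_1m_1')\int_0^\delta e^{-(\kappa_1+r_1)t}dt+e^{-(\kappa_1+r_1)\delta}\,\bar R .$$

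Choose first $\delta$ and then $\epsilon$ small. Since $m_1>0$ and $m_1'>0$, we obtain

$$R(\delta)>SM(\delta),\qquad0<M(\delta)<n(1),\qquad M'(\delta)>0,\qquad v<n(r_1)\ \text{ on }[0,\delta]. \tag{16}$$

*Step 3. The initial phase.* Let $r_0>1$ solve $n(r_0)=M(\delta)$, and put $g=\kappa-m/n$. For $r\ge1$ we have $\theta\le g\le\kappa$. The lower bound follows from $m\le rn$ if $S\ge1$, and from (15) if $S<1$.

Fix $r_2>r_0$. By separation of variables, the equation
$$n'(r)\,\dot r=n(r)\,g(r),\qquad r(0)=r_0,$$
has a decreasing solution on an interval $[-L,0]$ with $r(-L)=r_2$. Use this ratio on $[-L,0)$. By (14), $v=n(r)$ there, so $p=0$ in this phase. We correct this in Step 5.

On this interval put $G:=h\mu=e^{-\theta t}hu_c$. Since $\dot\mu=\mu+e^{-\theta t}u_h$, we have
$$\dot G=e^{-\theta t}(cu_c+hu_h)\ge0,$$
so $0<G\le M(\delta)$. Also let $A:=-e^{-\theta t}h^2u_{cc}=G\,g/|\dot r|$. Then

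$$I:=\int_{-L}^0\frac{dt}{A}\ \ge\ \frac1{M(\delta)}\int_{r_0}^{r_2}\frac{dr}{\kappa(r)}\ \longrightarrow\ \infty\qquad\text{as }r_2\to\infty. \tag{17}$$

*Step 4. A positive second variation.* Let $z(t)=I^{-1}\int_{-L}^tA^{-1}ds$. Vary consumption by $\xi=cz+h\dot z$ on $[-L,0)$ and by $\xi=0$ afterwards. The variation of the habit solves $\dot\zeta=\xi-\zeta$. It is therefore $\zeta=hz$ up to time $0$, and $\zeta=e^{-t}$ afterwards.

By (13), on $[-L,0)$,
$$e^{-\theta t}D^2u[\xi,\zeta]=-A\dot z^2-S\,\frac{d}{dt}\big(Gz^2\big).$$
Hence the second variation of lifetime utility is

$$\mathcal Q:=\int_{-L}^\infty e^{-\theta t}D^2u[\xi,\zeta]\,dt=-\frac1I-SM(\delta)+R(\delta).$$

By (16) and (17), we can fix $r_2$ so large that $\mathcal Q>0$.

*Step 5. Positive prices and the budget.* Keep the initial phase and $\bar r$, and shorten the middle phase to a length $\delta'$ slightly below $\delta$. On $[-L,0)$ the price becomes
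$$p(t)=e^{t}\big(M(\delta)-M(\delta')\big)>0 .$$
On $[0,\delta')$ it stays uniformly bounded away from zero, by (16). The plan is now a candidate.

Add to $\xi$ the multiple of the indicator of $[0,\delta/2]$ that makes $\int p\,\xi\,dt=0$. This multiple tends to zero as $\delta'\uparrow\delta$. The second variation is continuous in the multiple and in $\delta'$, so we still have $\mathcal Q>0$ for $\delta'$ close to $\delta$.

The function $\xi$ is bounded with compact support. For small $s$, the plan $c+s\xi$ is thus positive and has the same cost as $c$. In the final phase $\zeta/h$ is bounded and $e^{-\theta t}h^{1-S}$ is integrable. By homogeneity, Taylor's formula may therefore be integrated over the whole horizon. The gain in utility is
$$s\int p\,\xi\,dt+\tfrac12s^2\mathcal Q+o(s^2),$$
which is positive for small $s\ne0$. So (c) fails. ∎

### C.3 Proof of Proposition 1

Take $\rho=1$ again, so that $pe^{-t}$ is nonincreasing. Let $c^*$ be a candidate and let $c$ be admissible. With the scale $\varphi'(x)=x^{-S}$, put $Y(t)=E(h^*(t),h(t))$. Differentiating, and using $h^{1-S}-(h^*)^{1-S}=(1-S)\big(\varphi(h)-\varphi(h^*)\big)$, we find

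$$Y+\dot Y=r^*Y+(h^*)^S\,h^{1-S}(r-r^*).$$

Homogeneity and concavity in $c$ give, respectively,

$$u(r^*h,h)-u^*=(r^*u_c^*+u_h^*)\,Y,\qquad u(c,h)-u(r^*h,h)=h^{1-S}n(r^*)(r-r^*)-\Theta,$$

where $\Theta\ge0$ vanishes only if $r=r^*$. Add these identities, and use (4) together with $\dot\mu=\mu+e^{-\theta t}u_h^*$. This yields

$$e^{-\theta t}\big[u(c,h)-u^*+\Theta\big]=p\,(Y+\dot Y)+\frac d{dt}(\mu Y).$$

Let $X=h-h^*-Y$. Then $X\ge0$ by Lemma 1, $X(0)=0$, and $Y+\dot Y=c-c^*-(X+\dot X)$. Since $pe^{-t}$ is positive and nonincreasing, integration by parts gives
$$\int_0^Tp\,(X+\dot X)\,dt=\int_0^Tpe^{-t}\,d\big(e^tX\big)\ge0 .$$
As $\mu\ge0$, we conclude that

$$\int_0^Te^{-\theta t}\big[u(c,h)-u^*+\Theta\big]dt\le\int_0^Tp\,(c-c^*)\,dt+\mu(T)\big(h(T)-h^*(T)\big).$$

The last term equals $\int_0^T\mu^T(c-c^*)\,dt$. It tends to zero by (9), whose proof used only (5) and admissibility. Hence $c^*$ is optimal. If $c$ is optimal too, then $\Theta=0$ almost everywhere. So $r=r^*$, and therefore $h=h^*$ and $c=c^*$. ∎
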